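# Dynamic Pricing with Elastic Demand: A Near-Linear Time Approximation Scheme for the Deterministic Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A company prices one product over $T$ periods, starting with $C_0$ customers. Each price changes the number of customers by one of $k$ given amounts, and this number must never become negative. For this deterministic additive model, Grigoriev, Hiller, Marbán, Vredeveld and van der Zwaan showed that maximizing revenue is NP-hard and gave an approximation scheme with running time $O(kT^3/\epsilon)$. General methods for monotone dynamic programs reduce the dependence on $T$ to quadratic.

We compute a feasible $(1-\epsilon)$-approximate solution deterministically in time $kT/\epsilon$ times a fixed power of $\log(kTC_0/\epsilon)$. We also show that, under the Strong Exponential Time Hypothesis, the factor $T/\epsilon$ cannot be replaced by $(T/\epsilon)^{1-\delta}$ for any $\delta>0$, even at the cost of an arbitrary polynomial in $k$ and $\log C_0$.

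## 1 Introduction

A high price earns money now and drives away customers who would have bought later. Grigoriev et al. [10] capture this trade-off in a finite-horizon model in which each price adds a fixed amount, positive or negative, to the customer base. The resulting problem is NP-hard, but it can be approximated by rounding a dynamic program. Rounding makes an error in every period, so longer horizons need finer tables. We show that this accumulation of errors can be avoided.

**Problem definition.** We use the deterministic additive model of [10]. There are periods $0,\dots,T-1$, an initial number $C_0\ge1$ of customers, and integer *levels of change* $\Delta_1\ge\dots\ge\Delta_k$ with $|\Delta_i|\le C_0$. In period $t$, breakpoints $0\le\beta_{1,t}\le\dots\le\beta_{k-1,t}$ divide the prices into the intervals
$$I_{1,t}=[0,\beta_{1,t}],\quad I_{2,t}=(\beta_{1,t},\beta_{2,t}],\quad\dots,\quad I_{k,t}=(\beta_{k-1,t},\infty).$$
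Level $i$ is *available* in period $t$ if $I_{i,t}$ is non-empty. In particular, level 1 is always available. With $F_t$ the distribution function of the reservation prices, the *rate* of an available level is its best expected revenue per customer,
$$\bar\pi_{i,t}=\max\{\pi(1-F_t(\pi)) \mid \pi\in I_{i,t}\}.$$
As in [10], an oracle supplies each rate and a price attaining it. Reading, comparing or rounding a rate counts as one operation.

A solution chooses an available level $i_t$ for each period, which gives the customer levels $C_{t+1}=C_t+\Delta_{i_t}$. It is *feasible* if $C_t\ge0$ for all $t\le T$, and its revenue is $\sum_{t<T}\bar\pi_{i_t,t}C_t$. We assume $C_0+T\Delta_1\ge0$, since otherwise nothing is feasible, and write $\mathrm{OPT}$ for the maximum revenue. Without loss of generality, $1/\epsilon$ is an integer of at least 2. The notation $\tilde O$ hides a fixed power of $\log(2kTC_0/\epsilon)$.

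**Previous work.** The fully polynomial time approximation scheme (FPTAS) of [10] keeps up to $2T^2/\epsilon$ customer levels per period, and so takes $O(kT^3/\epsilon)$ time. It rounds $C_0$ and the $\Delta_i$ down. This needs additional care when a constraint $C_t\ge0$ is tight, because rounding can then destroy feasibility. We do not rely on that analysis.

The optimal future revenue is monotone in the number of customers. Hence one can also use the general technique of rounding a value function after every stage, developed by Woeginger [17] and Halman et al. [11]. See [3] for strongly polynomial versions and [12] for dynamic ones. Rounding to powers of $1+\epsilon/T$ gives running time $\tilde O(kT^2/\epsilon)$, the best bound we know how to obtain from earlier work. Faster schemes exist for knapsack [5, 6, 16], and [9] treats knapsack with cumulative capacities. In those problems an item has a fixed profit, whereas here the profit of a decision depends on all earlier decisions.

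We borrow several tools. Persistent search trees are treated in [7], and trees with delayed affine updates appear, for example, in [2]. The maximum of two functions stored in such trees is easy to form when the functions cross only once, as in [15]. Our lower bound uses the construction of Behrend [4]. Its use for checking the consistency of assignments, and the idea of combining many subset sum instances into one, are due to Abboud et al. [1].

**Our contribution.** The main result is a deterministic FPTAS for the above model that runs in $\tilde O(kT/\epsilon)$ time and meets every constraint $C_t\ge0$ exactly (Theorem 2). For fixed $\epsilon$ this is the size of the table of rates, up to logarithmic factors.

The algorithm does not round revenue functions. It replaces the maximum of two functions by a function spliced together from $\tilde O(1/\epsilon)$ pieces of them. The splice may lose revenue at individual customer levels, but it preserves a family of smooth local averages almost exactly. As a result, a loss is charged only when the customer level of an optimal solution doubles or halves. An exchange argument shows that this happens only polylogarithmically often.

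We also make the hardness result of [10] quantitative. Under the Strong Exponential Time Hypothesis, no scheme runs in time $(k\log C_0)^{O(1)}(T/\epsilon)^{1-\delta}$ with $\delta>0$. This holds even when $T=\lceil\epsilon^{-\alpha}\rceil$ for any fixed rational $\alpha\in(0,1]$ (Theorem 1).

We have not optimized the power of the logarithm, and our bound is not strongly polynomial. If $C_0$ has $T^{\Omega(1)}$ digits, earlier methods may therefore be faster. When $k$ is small, a preprocessing step removes $\log C_0$ from the factor multiplying $T/\epsilon$ (Theorem 3).

## 2 The deterministic additive model

We begin with the lower bound. The algorithm is developed in Sections 2.2 to 2.4, which can be read independently of it.

### 2.1 SETH-hardness

The Strong Exponential Time Hypothesis (SETH) [13] states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$. We first turn a formula into many subset sum questions over one small set of items. We then place these questions one after another in time.

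Fix a rational $\alpha\in(0,1]$ and integers $q\ge3$ and $p\ge q/\alpha$. Hidden constants in this subsection may depend on them. Take a $q$-CNF formula on $n$ variables. After adding $O(1)$ dummy variables, $n=ps+n_0$ with $n_0=\lfloor(\alpha p-q)s\rfloor$ for an integer $s$. Split the variables into $p$ *blocks* of size $s$ and $n_0$ *outer* variables. Number the assignments of the outer variables $j=0,\dots,2^{n_0}-1$.

Write an assignment $x$ of a block as a vector of $\sigma=\lceil\sqrt s\rceil$ digits in $[0,2^\sigma)$, and put
$$e(x)=(x,\|x\|^2),\qquad \bar e=(2^\sigma,\dots,2^\sigma,\sigma4^\sigma),\qquad \lambda=\binom{p-1}{q-1}.$$
An *item* carries a vector with one field of $\sigma+1$ coordinates for each block. The items form groups of two kinds, and fields not mentioned are zero.

- For each block there is a group with one item per assignment $x$ of that block. The item has $\lambda(\bar e-e(x))$ in the field of the block.
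- For each set $S$ of $q$ blocks there is a group with one item per assignment $(x_b)_{b\in S}$. The item has $e(x_b)$ in the field of each $b\in S$.

An item of the second kind is *$j$-allowed* if, together with $j$, it satisfies all clauses whose non-outer variables lie in blocks of $S$. Items of the first kind are always allowed. The target vector has $\lambda\bar e$ in every field.

A *selection* takes one item from each group. Its sum is at most $2\lambda\bar e$ in every field. We read vectors as integers in a mixed radix system with radices $2\lambda\bar e_\nu+1$, so that adding up a selection causes no carries. Each item thus gets a number $a$, and the target gets a number $B$. All these numbers are smaller than the product $A$ of the radices, and
$$2^{n_0}\le2^{ps}\le A\le2^{ps+O(\sqrt n)}.$$

**Lemma 1.** *The formula is satisfiable if and only if, for some $j$, there is a selection of $j$-allowed items whose numbers sum to $B$.*

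*Proof.* A satisfying assignment induces such a selection. Conversely, take such a selection and fix a block. Let $x$ be the assignment selected in the group of this block, and let $x^1,\dots,x^\lambda$ be those selected for it by the sets $S$ containing it. As there are no carries, $\sum_l x^l=\lambda x$ and $\sum_l\|x^l\|^2=\lambda\|x\|^2$. Hence $\sum_l\|x^l-x\|^2=0$, and the selected assignments are consistent. Every clause is checked by some $S$, so together with $j$ they satisfy the formula. □

Number the groups $2,\dots,G$, where $G=O(1)$. Add a group 1 with a single item, which is always allowed and has $a=0$. Define
$$Q=2G^3A,\qquad H=A^3,\qquad E=Q\sum_{g=1}^Gg^2+B,\qquad C_0=GH+E.$$
The levels of change are $\Delta_1=0$ and, for each item with group $g$ and number $a$, the level $-(H+Qg^2+a)$. For large $n$ these are at most $C_0$ in absolute value.

The horizon consists of rounds $j=0,\dots,2^{n_0}-1$. Round $j$ has one period for each $j$-allowed item, in order of decreasing group index. In this period one may take level 1 at rate zero, or make a *sale*, that is, take the level of the item at rate
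$$\rho=4QG^3+2Qg+\frac ug,\qquad u=\begin{cases}a+j&\text{if } g\ge2,\\-(G-1)j&\text{if } g=1.\end{cases}$$
Note that $|u|\le GA$ and $\rho>0$. To realize these options, let the reservation price be uniform on $[0,4\rho]$. Assign price zero to level 1 and the prices in $(0,4\rho]$ to the level of the item. Higher prices earn nothing and are no better than price zero, so we ignore them. Finally, put
$$\Gamma=\sum_{i=1}^G(4QG^3i+2Qi^2)+B=O(A).$$

**Lemma 2.** *Let $n$ be sufficiently large. If the formula is satisfiable, then $\mathrm{OPT}\ge(\Gamma-0.1)H$. Otherwise $\mathrm{OPT}\le(\Gamma-0.9)H$.*

*Proof.* Since $H>E$, a feasible solution makes at most $G$ sales. Index them in order of time by $i=G,G-1,\dots$, and let $g_i,a_i,j_i,u_i,\rho_i$ be their data. Sale $i$ meets $iH+O(A)$ customers and has rate $O(A)$. So the revenue divided by $H$ is within $0.1$ of the *score* $\sum_i i\rho_i$.

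If there are fewer than $G$ sales, the index $i=1$ is missing, and the score is at most
$$4QG^3\Big(\sum_{i=1}^Gi-1\Big)+G^2(2QG+GA)\le\Gamma-1.$$

If there are $G$ sales, feasibility is equivalent to $\sum_i(Qg_i^2+a_i)\le E$. By the identity $2ig_i=i^2+g_i^2-(i-g_i)^2$, the score is then at most
$$\Gamma-Q\sum_i(i-g_i)^2+G^3A.$$
This is at most $\Gamma-1$ unless $g_i=i$ for all $i$.

If $g_i=i$ for all $i$, feasibility is equivalent to $\sum_ia_i\le B$, and the score equals
$$\Gamma-\Big(B-\sum_ia_i\Big)-\sum_{i\ge2}(j_1-j_i).$$
Sale 1 is the last one, so all subtracted terms are non-negative integers. They all vanish exactly when the sales lie in one round and their numbers sum to $B$. Lemma 1 completes the proof. □

**Theorem 1.** *Assume SETH, and fix a rational $\alpha\in(0,1]$, $\delta>0$ and $\kappa\ge1$. No algorithm finds a feasible solution with revenue at least $(1-\epsilon)\mathrm{OPT}$ in time $O\big((k\log C_0)^\kappa(T/\epsilon)^{1-\delta}\big)$. This holds even for inputs with $\Delta_1=0$ and $T=\lceil\epsilon^{-\alpha}\rceil$.*

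*Proof.* Suppose there is such an algorithm. We may assume $\delta\le1/2$. The instance above has $k=O(2^{qs})$, $\log C_0=O(n)$, and at most $G2^{n_0+qs}\le GA^\alpha$ periods. Set
$$1/\epsilon=\big\lceil\max\{2\Gamma,\,G^{1/\alpha}A\}\big\rceil=O(A),$$
and append periods with zero rates until $T=\lceil\epsilon^{-\alpha}\rceil$. Then
$$T/\epsilon=2^{(1+\alpha)ps+o(n)}=2^{n+qs+o(n)}.$$

For a satisfiable formula the algorithm earns at least $(\Gamma-0.6)H$, so by Lemma 2 it decides satisfiability. Building the instance takes time $kTn^{O(1)}$, and $T=O(\sqrt{T/\epsilon})$. The total time is therefore at most $2^{(1-\delta)n+(\kappa+1)qs+o(n)}$. We have $s\le n/p$. Choosing $p$ also to be at least $2(\kappa+1)q/\delta$ gives time $2^{(1-\delta/2)n+o(n)}$ for every $q$, contrary to SETH. □

Taking $\alpha=1$ shows in particular that SETH excludes the running time $\tilde O(kT+\epsilon^{-2+\delta})$.

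### 2.2 Structure of an optimal solution

We first make the rates integral. The customer levels are never rounded.

Level 1 gives the largest change. Hence, if any feasible solution takes level $i$ in period $t$, it stays feasible when level 1 is taken in all other periods. The latter solution is feasible exactly when
$$C_0+t\Delta_1+\Delta_i\ge0\quad\text{and}\quad C_0+(T-1)\Delta_1+\Delta_i\ge0.$$
We declare all pairs $(i,t)$ that fail this test unavailable. Level 1 remains available in every period.

Let $\bar\pi_{\max}$ be the largest remaining rate. We may assume it is positive. From $C_0+T\Delta_1\ge0$ we get $C_0+t\Delta_1\ge C_0/T$ for $t<T$, and so
$$\mathrm{OPT}\ge\bar\pi_{\max}C_0/T.\tag{1}$$
Put $\Lambda=\epsilon\bar\pi_{\max}/(4T^3)$ and $r_{i,t}=\lfloor\bar\pi_{i,t}/\Lambda\rfloor\le4T^3/\epsilon$. Let $R^*$ be the optimal revenue of the *rounded instance* with rates $r_{i,t}$. It is a positive integer. Customer levels never exceed $2TC_0$, so (1) gives
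$$\Lambda R^*\ge\mathrm{OPT}-2T^2C_0\Lambda\ge(1-\epsilon/2)\,\mathrm{OPT}.\tag{2}$$

We work with the rounded instance until the proof of Theorem 2. Define
$$Z=4TC_0,\qquad L=\lceil\log_2(16kT^5C_0/\epsilon)\rceil\ge5.$$
Each of $kT$, $Z+1$ and $TZ\max r_{i,t}$ is at most $2^L$.

Given a feasible solution, divide the times $0,\dots,T$ into *phases*. The first phase starts at time 0. A phase that starts at time $s$ lasts as long as $C_s/2\le C_t\le2C_s$. The next phase starts at the first later time $s'$ at which this fails. We call this transition a *rise* if $C_{s'}>2C_s$ and a *fall* if $C_{s'}<C_s/2$.

**Lemma 3.** *The rounded instance has an optimal solution with at most $5L^2$ phases.*

*Proof.* Take an optimal solution that uses level 1 as often as possible, and write $r_t=r_{i_t,t}$. We claim that the number $N$ of falls is at most $4L-1$. If $\Delta_1<0$, the customer level only decreases, and $N\le L+1$.

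Now let $\Delta_1\ge0$, and put $P_t=\sum_{\tau=t}^{T-1}r_\tau$. Consider a period with $C_{t+1}<C_t$, so that $i_t\ne1$. Switching to level 1 in this period loses at most $r_tC_t$. It raises every later customer level by $\Delta_1-\Delta_{i_t}\ge C_t-C_{t+1}$, and thus preserves feasibility. By the choice of the solution, the switch strictly decreases the revenue. Hence
$$r_tC_t>(C_t-C_{t+1})P_{t+1}.$$
For a fall from $s$ to $s'$, sum this over the periods $t\in[s,s')$ in which the customer level decreases. These decreases add up to more than $C_s/2$, and $C_t\le2C_s$ in these periods. We obtain
$$2C_s(P_s-P_{s'})>\tfrac12C_sP_{s'},$$
that is, $P_s>\frac54P_{s'}$. The sequence $P_t$ is non-increasing and consists of integers in $[0,2^L]$. Therefore $N\le1+L/\log_2(5/4)\le4L-1$, as claimed.

After $j$ consecutive rises the customer level is at least $2^j-1$, so there are at most $L$ rises in a row. The number of phases is thus at most $(N+1)(L+1)\le5L^2$. □

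### 2.3 Merging two revenue functions

A *revenue function* is a non-decreasing map $f:\{0,\dots,Z\}\to\{-\infty,0,1,\dots,2^L\}$. In this subsection we construct a fast substitute for the pointwise maximum of two revenue functions. Its parameters are
$$\eta=\frac{\epsilon}{40L^2}\ge2^{-3L},\qquad m=8L,\qquad\gamma=\frac{\eta}{1000m},\qquad\xi=2^{-2L}.$$

A revenue function may take far too many values to be listed. We store the length of its initial segment of values $-\infty$, and keep the sequence of its finite values in the following standard structure.

**Lemma 4.** *Sequences $(f(z))_{z\ge0}$ of at most $2^L$ integers in $[0,2^L]$ can be stored so that each operation below takes $L^{O(1)}$ time and leaves its arguments intact, provided the resulting sequences obey the same bounds:*

- *create a constant sequence, extract a contiguous part, or concatenate two sequences;*
- *add to $f(z)$ an affine function of $z$ with non-negative $O(L)$-bit integer coefficients;*
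- *return $\sum_{z\in J}z^if(z)^j$ for an interval $J$ and $i+j\le m+1$, and in particular return a single entry.*

*Proof.* We use AVL trees with the entries at the leaves. Such trees have height $O(L)$, and can be split and concatenated by $L^{O(1)}$ local changes [14]. We copy nodes instead of changing them [7], so subtrees may be shared, also within one tree.

An inner node carries an affine *tag*. It represents the concatenation of the sequences of its children, plus the tag. It also stores the height, the length and the $O(m^2)$ power sums of that sequence, with positions counted from zero. An affine substitution does not increase total degree. By the binomial theorem, the power sums can therefore be computed from those of the children, or updated after a change of tag, with $L^{O(1)}$ operations.

Adding an affine function creates a retagged copy of the root. Before descending from a node or rotating at it, we move its tag to copies of its children. Constant sequences are built by repeated doubling. A sum over $J$ is obtained by extracting $J$ and shifting the positions in the power sums of its root.

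Tags have non-negative coefficients and do not exceed the entries they contribute to. An inner node has at least two entries, so both coefficients are at most $2^L$. All stored numbers thus have $O(L^2)$ bits. □

Let $b_0=0$ and $b_{l+1}=\lfloor(1+\gamma)b_l\rfloor+1$. The integers in $[b_l,(1+\gamma)b_l]$ form a *class*, and $-\infty$ forms a class of its own. There are $O(L/\gamma)$ classes up to $2^L$.

Given revenue functions $f$ and $g$, a *cell* is a maximal interval of customer levels $c$ on which the classes of $c$, $f(c)$ and $g(c)$ are all constant. By monotonicity there are $O(L/\gamma)$ cells, and binary search finds each in $L^{O(1)}$ time. A cell is *contested* if it is not $\{0\}$ and the values of $f$ and $g$ on it lie in the same class of positive integers. On any other cell, one of the two functions equals $\max\{f,g\}$ throughout.

Consider a contested cell $I$. Let $a\ge1$ be the least element of the class containing $I$, and let $b\ge1$ be the least element of the class containing the values. The coordinates
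$$x(c)=\frac{c-a}{\gamma a},\qquad y(v)=\frac{v-b}{\gamma b}$$
lie in $[0,1]$ on these classes. For an interval $J\subseteq I$, define
$$D_{ij}(J)=\sum_{c\in J}x(c)^i\int_{f(c)}^{g(c)}y(v)^j\,dv,\qquad D(J)=D_{00}(J)=\sum_{c\in J}(g(c)-f(c)).$$
For $i+j\le m$, the number $D_{ij}(J)$ is a rational linear combination of power sums of $f$ and power sums of $g$. By Lemma 4 it can be computed exactly in $L^{O(1)}$ time. We can also write
$$D_{ij}(J)=\sum_{c\in J}\theta_{ij}(c)\,(g(c)-f(c)),\tag{3}$$
where
$$\theta_{ij}(c)=x(c)^i\int_0^1\big((1-\tau)\,y(f(c))+\tau\,y(g(c))\big)^jd\tau.$$
Since $f$ and $g$ are non-decreasing, $\theta_{ij}$ is non-decreasing on $I$. Its values lie in $[0,1]$.

**Lemma 5.** *In $L^{O(1)}$ time, a contested cell can be divided into at most three intervals with the following property. If $M$ is the largest value of $|D(J)|$ among these intervals, then each of them satisfies $|D_{ij}(J)|\le2M$ for all $i+j\le m$.*

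*Proof.* Start with the undivided cell. Suppose a current interval $J=[l,u]$ has $|D_{ij}(J)|>2M$ for some $i+j\le m$. By symmetry, assume $D_{ij}(J)>2M$. We find an interval $J'$ with $D(J')>2M$.

Write $\theta=\theta_{ij}$ on $J$, with $\theta(l-1)=0$, and $S(z)=D([z,u])$, with $S(u+1)=0$. The weights $\omega_z=\theta(z)-\theta(z-1)$, $z\in J$, are non-negative and sum to at most 1. By (3) and summation by parts, for $l\le z_1\le z_2\le u$,
$$\sum_{z=z_1}^{z_2}\omega_zS(z)=D_{ij}([z_1,z_2])+\theta(z_2)S(z_2+1)-\theta(z_1-1)S(z_1).$$
So the sum of $\omega_z(S(z)-2M)$ over any subinterval can be computed in $L^{O(1)}$ time, and this sum is positive over $J$. Halve the interval repeatedly, always keeping a half with positive sum. We end at a point $z$ with $S(z)>2M$, and take $J'=[z,u]$.

Replace the whole current division by $J'$ and the at most two components of $I\setminus J'$. This more than doubles $M$. Since $M$ is an integer in $[0,2^{2L}]$, the process stops after $O(L)$ repetitions. □

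The *merge* of $f$ and $g$ is now built as follows.

1. On each cell that is not contested, take the larger function.
2. Divide each contested cell by Lemma 5. Exchanging the names of $f$ and $g$ on this cell if necessary, assume that one of the intervals has $D(J)=M$. Take $f$ on the intervals with $D(J)<-M/4$, and take $g$ on the others.
3. Replace the resulting function by its running maximum from the left.

To measure the quality of the merge we use smooth averages. For $w,h>0$, let
$$\psi_w(z)=\Big(1+\frac{z^2}{w^2}\Big)^{-m},\qquad\Phi_h(v)=\frac{\int_{-\infty}^v\psi_h(z)\,dz}{\int_{-\infty}^\infty\psi_h(z)\,dz},\qquad\Phi_h(-\infty)=0.$$
A *test* is a functional
$$\Psi(f)=\sum_{c=0}^Z\psi_w(c-c^\circ)\,\Phi_h(f(c)-v^\circ)$$
whose widths $w,h$ and real centres $c^\circ,v^\circ$ satisfy $h\ge\eta$, $c^\circ\le4w/\eta$ and $v^\circ\le4h/\eta$. Informally, a test counts the customer levels near $c^\circ$ at which the revenue exceeds $v^\circ$. Tests occur only in the analysis.

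From $(1+z^2)^{-m}\ge1-mz^2$ we get $\int\psi_h\ge h/\sqrt m$. For $|z|\ge1$ we have $(1+z^2)^{-m}\le2^{1-m}/(1+z^2)$. Since $2\sqrt m\le2^L$ and $h\ge2^{-3L}$, every test satisfies
$$\psi_w(z)\le2^{-8L}\ \text{ for }|z|\ge w,\qquad\Phi_h(-h)=1-\Phi_h(h)\le2^{-7L},\qquad\Phi_h'\le2^{4L}.\tag{4}$$

**Lemma 6.** *The merge $\mu$ of two revenue functions $f$ and $g$ is a revenue function and can be computed in $L^{O(1)}/\epsilon$ time. Moreover,*

*(a) $\max\{f,g\}/(1+\gamma)\le\mu\le\max\{f,g\}$ pointwise;*

*(b) $\Psi(\mu)\ge\max\{\Psi(f),\Psi(g)\}-\xi$ for every test $\Psi$.*

*Proof.* Steps 1 and 2 produce $O(L/\gamma)$ non-decreasing pieces. For Step 3 we process the pieces from left to right. In each, binary search finds the initial part that lies below the maximum so far, and we replace that part by a constant. The running time follows from Lemmas 4 and 5.

After Step 2 the function is at most $\max\{f,g\}$ and lies in the same class as $\max\{f,g\}$ at every point. Step 3 only increases values, and it keeps the upper bound because $\max\{f,g\}$ is non-decreasing. This proves (a).

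Tests are monotone in the function values. For (b) it therefore suffices to consider the function after Step 2, and only on contested cells. Fix such a cell $I$ and a test, and put
$$K(c,v)=\psi_w(c-c^\circ)\,\Phi_h'(v-v^\circ).$$
We expand $K$ in the coordinates $x$ and $y$. Let $\zeta$ be the complex number with real part $a-c^\circ$ and imaginary part $w$. Then
$$\frac{\psi_w(a+s-c^\circ)}{\psi_w(a-c^\circ)}=(1+s/\zeta)^{-m}(1+s/\bar\zeta)^{-m}.$$
In absolute value, the coefficient of $s^n$ is at most that of $(1-s/|\zeta|)^{-2m}$, which is at most $(2m/|\zeta|)^n$. Also $a\le|a-c^\circ|+4w/\eta\le5|\zeta|/\eta$. After substituting $s=\gamma ax$, the coefficient of $x^n$ is therefore at most $(10m\gamma/\eta)^n=100^{-n}$ in absolute value. The same argument applies to $\Phi_h'$, with $b,v^\circ,h$ in place of $a,c^\circ,w$. Hence, for $x(c),y(v)\in[0,1]$,
$$K(c,v)=K(a,b)\sum_{i,j\ge0}\kappa_{ij}\,x(c)^iy(v)^j,\qquad\kappa_{00}=1,\quad|\kappa_{ij}|\le100^{-i-j}.$$

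Let $J$ be an interval of the division. Replacing $f$ by $g$ on $J$ changes the value of the test by
$$\sum_{c\in J}\int_{f(c)}^{g(c)}K(c,v)\,dv=K(a,b)\sum_{i,j\ge0}\kappa_{ij}D_{ij}(J).$$
By Lemma 5, the terms of the last sum with $1\le i+j\le m$ total at most $2M((100/99)^2-1)\le M/6$ in absolute value. By (3), always $|D_{ij}(J)|\le2^L|J|$, and we have $\sum_{i+j>m}100^{-i-j}\le2^{-m}$. Using $K(a,b)\le2^{4L}$ from (4), the change equals
$$K(a,b)\,(D(J)+e_J)+e_J',\qquad|e_J|\le M/6,\quad|e_J'|\le2^{-3L}|J|.\tag{5}$$

Compare the result of Step 2 first with $g$. They differ only on intervals with $D(J)<-M/4$. There $D(J)+e_J\le0$, so by (5) taking $f$ instead of $g$ loses at most $|e_J'|$.

Now compare it with $f$. They differ only on the intervals where $g$ is taken. One of these has $D(J)=M$, and the at most two others have $D(J)\ge-M/4$. The sum of $D(J)+e_J$ over these intervals is at least $M-2M/4-3M/6=0$.

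In both comparisons the loss on $I$ is at most $2^{-3L}|I|$. Summing over all cells gives a loss of at most $2^{-3L}(Z+1)\le\xi$. □

### 2.4 A near-linear time approximation scheme

The algorithm is a backward dynamic program in which the maximum is replaced by the merge. Set $V_T(c)=0$ for $0\le c\le Z$, and read $V_t(c)$ as $-\infty$ whenever $c<0$. For $t=T-1,\dots,0$ and each level $i$ available in period $t$, form
$$f_{i,t}(c)=r_{i,t}\,c+V_{t+1}(\min\{c+\Delta_i,Z\}),\qquad0\le c\le Z.$$
Obtain $V_t$ by merging these functions one after another. All of them are non-decreasing, and their finite values are at most $TZ\max r_{i,t}\le2^L$, so they are revenue functions.

The solution is then constructed forwards from $C_0$. With $c$ customers in period $t$, choose an available level $i$ that maximizes $f_{i,t}(c)$.

**Lemma 7.** *Suppose that some choices in periods $0,\dots,t-1$ keep the customer level non-negative and lead to $c$ customers. If $V_t(c)$ is finite, then the forward rule completes these choices to a feasible solution and earns at least $V_t(c)$ in the remaining periods.*

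*Proof.* We use backward induction, the case $t=T$ being trivial. By Lemma 6(a), the chosen level satisfies $f_{i,t}(c)\ge V_t(c)$. Hence $c+\Delta_i\ge0$. Also $c+\Delta_i\le2TC_0\le Z$, so $r_{i,t}c+V_{t+1}(c+\Delta_i)\ge V_t(c)$. Now apply the induction hypothesis. □

Fix the optimal solution of Lemma 3, with levels $i_t$, rates $r_t$ and customer levels $C_t$. By Lemma 7,
$$\sum_{\tau<t}r_\tau C_\tau+V_t(C_t)\le R^*\qquad\text{for all }t.\tag{6}$$
The next lemma bounds the loss in a phase independently of its length.

**Lemma 8.** *Let the times $s,\dots,e$ form a phase of this solution, and suppose that $V_e(C_e)$ is finite. Then*
$$V_s(C_s)\ge V_e(C_e)+\sum_{t=s}^{e-1}r_tC_t-3\eta R^*.$$

*Proof.* Put $w=\eta\max\{C_s,1\}/2$, $d=\lfloor w\rfloor$ and $h=\eta R^*\ge\eta$. Every time $t$ of the phase satisfies $d\le\eta C_t$ and $C_t\le4w/\eta$. This includes the case $C_s=0$, in which $d=0$. In particular, $0\le C_t+z\le Z$ whenever $|z|\le d$. Define
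$$v_e=V_e(C_e)-h,\qquad v_t=v_{t+1}+r_t(C_t-d)\quad(s\le t<e).$$
By (6), $v_t\le R^*=h/\eta$. So the widths $w,h$ and the centres $C_t,v_t$ define a test $\Psi_t$. Consider the central part of $\Psi_t(V_t)$,
$$W_t=\sum_{z=-d}^{d}\psi_w(z)\,\Phi_h(V_t(C_t+z)-v_t).$$
The omitted terms have $|z|>w$, so $W_t\ge\Psi_t(V_t)-\xi$ by (4).

For $s\le t<e$ and $|z|\le d$, we have
$$f_{i_t,t}(C_t+z)-v_t=r_t(z+d)+V_{t+1}(C_{t+1}+z)-v_{t+1}\ge V_{t+1}(C_{t+1}+z)-v_{t+1}.$$
Thus $\Psi_t(f_{i_t,t})\ge W_{t+1}$. The function $V_t$ results from at most $k-1$ merges, so Lemma 6(b) gives $W_t\ge W_{t+1}-k\xi$. Consequently,
$$W_s\ge W_e-kT\xi.\tag{7}$$

Since $V_e$ is non-decreasing, $V_e(C_e+z)-v_e\ge h$ for $0\le z\le d$. By (4) and $\psi_w(0)=1$,
$$W_e\ge1+\sum_{z=1}^d\psi_w(z)-\xi.$$
Suppose that $V_s(C_s)\le v_s-h$. Then $V_s(C_s+z)-v_s\le-h$ for $-d\le z\le0$, and (4) gives
$$W_s\le\sum_{z=1}^d\psi_w(z)+\xi.$$
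Together with (7), this yields $1\le(kT+2)\xi\le(2^L+2)2^{-2L}<1$, a contradiction. Therefore
$$V_s(C_s)>v_s-h\ge V_e(C_e)+(1-\eta)\sum_{t=s}^{e-1}r_tC_t-2\eta R^*.$$
The sum is at most $R^*$, and the lemma follows. □

**Theorem 2.** *For the deterministic additive model, a feasible solution with revenue at least $(1-\epsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$\frac{kT}{\epsilon}\cdot\log^{O(1)}\frac{2kTC_0}{\epsilon}.$$

*Proof.* Suppose a phase ends at time $e<T$ and $V_{e+1}(C_{e+1})$ is finite. By (6), $f_{i_e,e}(C_e)\le R^*$. A merge never lowers the class of a value, as noted in the proof of Lemma 6(a). So, after all merges of period $e$,
$$V_e(C_e)\ge\frac{f_{i_e,e}(C_e)}{1+\gamma}\ge r_eC_e+V_{e+1}(C_{e+1})-\gamma R^*.$$
Start from $V_T(C_T)=0$ and go backwards, applying Lemma 8 within phases and this inequality between them. All values met in this way are finite. By Lemma 3,
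$$V_0(C_0)\ge R^*-5L^2(3\eta+\gamma)R^*\ge(1-20L^2\eta)R^*=(1-\epsilon/2)R^*.$$
By Lemma 7 the forward rule returns a feasible solution with at least this rounded revenue. By (2), its revenue at the original rates is at least $(1-\epsilon/2)^2\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$.

The preprocessing takes $O(kT)$ operations. Each $f_{i,t}$ arises from $V_{t+1}$ by $O(1)$ operations of Lemma 4. There are at most $kT$ merges, each taking $L^{O(1)}/\epsilon$ time. The forward rule makes at most $kT$ evaluations of stored functions. The total is $kTL^{O(1)}/\epsilon$, and $L=O(\log(2kTC_0/\epsilon))$. □

### 2.5 Few levels of change

If $k$ is small and $C_0$ is very large, it pays to shorten the numbers first. We use the following theorem of Frank and Tardos [8]. Given $x\in\mathbb Q^n$ and a positive integer $N$, one can compute in polynomial time a vector $x'\in\mathbb Z^n$ with $\|x'\|_\infty\le2^{4n^3}N^{n(n+2)}$ such that $x\cdot b$ and $x'\cdot b$ have the same sign for all $b\in\mathbb Z^n$ with $\|b\|_1\le N-1$.

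**Theorem 3.** *For the deterministic additive model, a feasible solution with revenue at least $(1-\epsilon)\mathrm{OPT}$ can be computed deterministically in time*
$$\frac T\epsilon\Big(k\log\frac{2T}\epsilon\Big)^{O(1)}+\Big(k\log\frac{2TC_0}\epsilon\Big)^{O(1)}.$$

*Proof.* Let $M=4T^2/\epsilon$. Apply the Frank–Tardos theorem to $(C_0,\Delta_1,\dots,\Delta_k)$ with $N=2M(T+1)+1$, and keep the rates. The signs of $C_0$, $C_0\pm\Delta_i$ and $\Delta_i-\Delta_j$ are preserved, so the result is a valid instance.

For every solution, the signs of $MC_t-jC_0$ with $j\in\{0,\dots,M(T+1)\}$ are preserved as well. Hence both instances have the same feasible solutions, and along these each ratio $C_t/C_0$ changes by at most $1/M$. By (1), the revenue per initial customer of any feasible solution changes by at most
$$T\bar\pi_{\max}/M\le(\epsilon/4)\,\mathrm{OPT}/C_0.$$

Apply Theorem 2 to the new instance with accuracy $\epsilon/2$. In the original instance, the solution earns at least $\big((1-\epsilon/2)(1-\epsilon/4)-\epsilon/4\big)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. The new initial customer level has $O(k^3+k^2\log(2T/\epsilon))$ bits, which gives the running time. □
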